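# Oracle-Efficient Minimum Divergence Estimation, for Almost All Sample Sizes, when the Model Holds on an Unknown Open Majority Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust minimum divergence estimators reduce the bias caused by contamination that overlaps the model, but in general they do not remove it. Suppose that the true distribution is proportional to a model density on an unknown open set of probability greater than one half, and is arbitrary elsewhere. We consider smooth models with positive densities and a compact parameter set, identifiable from every set of positive measure. We construct a trimmed, smoothed minimum divergence estimator with error $O_P(L_n/\sqrt n)$, where $L_n$ may diverge as slowly as desired. Outside a distribution-dependent set of sample sizes, whose reciprocals up to $N$ sum to $O(L_N^3)$, its root-$n$ limit laws are centred normal, with covariance at most that of the maximum likelihood estimator that knows the clean set. A mild lower bound on the local mass of the contamination makes the exceptional set finite. Conversely, no estimator attains the oracle expansion at every smooth contamination in the class outside sets with convergent reciprocal sums. Neither the majority condition nor openness can be dropped.

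**Keywords:** Extended Bregman divergence, Basu–Lindsay approach, Contamination, Unknown truncation, Oracle efficiency, Logarithmic density

## 1 Introduction

Since Beran (1977), a central aim of minimum divergence estimation has been to resist contamination without giving up efficiency. Basak and Basu (2024) pursue this aim in continuous models through the extended Bregman divergence and its generalized S-Bregman (GSB) subfamily. Following Basu and Lindsay (1994) and Ghosh and Basu (2017), they smooth the data and the model with the same kernel. They then search for the divergence with the best compromise between bias and variance. Roy et al. (2026) study optimal trade-offs between robustness and efficiency in another large class of divergences.

Such estimators generally remain biased when the contamination overlaps the model. The methods of Fujisawa and Eguchi (2008) and Kanamori and Fujisawa (2015) make the bias small when the overlap is small; see Fujisawa et al. (2026) for a recent account of the remaining error.

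The usual explanation is Huber's (1964) argument that some bias is unavoidable. For two normal densities $f_\theta$ and $f_{\theta'}$ with the same variance, the density proportional to $\max(f_\theta,f_{\theta'})$ is a contaminated version of both. However, this density is proportional to each of them on a half-line of probability *exactly* one half. We ask what happens when the uncontaminated region has any larger probability.

Let the true distribution $G$ be proportional to $f_\theta$ on an unknown open set $\Omega\subset\mathbb R^d$ with $G(\Omega)>1/2$. Outside $\Omega$ it may have excess mass, missing mass, atoms or singular parts. Under the model assumptions of Section 2, we prove the following.

1. A single estimator is consistent at every such $G$, at a rate arbitrarily close to $n^{-1/2}$. For all sample sizes outside a set of logarithmic density zero, it is asymptotically at least as efficient as the maximum likelihood estimator (MLE) that knows $\Omega$ (Theorem 2).
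2. Only finitely many sample sizes are exceptional when the contamination is *thick*, a mild condition given in Definition 2.
3. In general, the reciprocal sum of the exceptional sample sizes can be made to grow arbitrarily slowly. No estimator can always keep it bounded (Theorem 3).
4. Under arbitrary contamination of proportion $\epsilon$ bounded away from $1/2$, the same estimator has asymptotic error $O(\epsilon)$, even when no region is clean (Corollary 1).

The Basu–Lindsay approach is central to the construction. With a compactly supported kernel, the smoothed truth and the smoothed model agree *exactly* inside $\Omega$, away from its boundary. The bandwidth can therefore decrease arbitrarily slowly while residuals are screened at a tolerance close to $n^{-1/2}$. At a given point, contamination is harmful only while it is too large to ignore and too small to detect. This happens over a short range of $\log n$, and integrating over the point bounds the exceptional set.

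Several earlier works are close to ours. Efron (2007) fits a truncated normal likelihood on a prescribed interval assumed to be clean. Rudas et al. (1994) fit the largest model component that a contingency table contains. Kontonis et al. (2019) give sample complexity bounds for a normal distribution truncated to an unknown set of limited complexity. Nguyen and Matias (2014) estimate the weight of a known uniform component when the other component vanishes on an interval. They compute the optimal variance and conjecture that no estimator attains it; Remark 1 returns to their problem.

Our two-step construction adapts least median of squares and reweighting (Rousseeuw, 1984; Gervini and Yohai, 2002) to density residuals. Its selection step is related to moment and instrument selection (Andrews, 1999; Guo et al., 2018). As in those problems, the oracle property is pointwise in $G$ and not uniform (Leeb and Pötscher, 2008). To our knowledge, neither the efficiency theorem without conditions on $G$ outside $\Omega$ nor the sharp size of its exceptional set has appeared before.

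Sections 2 and 3 describe the model and the estimator. Section 4 treats robustness and Section 5 the asymptotic distribution. Section 6 proves the converse results, Section 7 gives examples, and Section 8 concludes.

## 2 The Divergence and the Model

For a strictly convex $\psi$ and an exponent $k>0$, the extended Bregman divergence is
$$\int\{\psi(g^k)-\psi(f^k)-(g^k-f^k)\psi'(f^k)\}\,dx .$$
We use the GSB members with $\alpha=\beta=0$, namely the power divergences, for which $\psi(y)=y^{1/k}/(1-k)$. Their integrand is $f\,\Gamma(g/f)$, where
$$\Gamma(t)=\frac{t^k-1-k(t-1)}{k(k-1)}.$$
Any $k>0$ may be fixed, with $k=1$ defined by continuity. We have
$$t\Gamma'(t)-\Gamma(t)=\frac{t^k-1}{k}. \tag{1}$$
Thus $\Gamma(t)/t$ decreases on $(0,1)$ and increases on $(1,\infty)$. Since $\Gamma(1)=\Gamma'(1)=0$ and $\Gamma''(1)=1$, there is a constant $C$ such that
$$\Gamma(t)\le C\log^2t\quad(|\log t|\le3),\qquad \frac{\Gamma(t)}t\ge \frac{\min(\log^2t,1)}{C}\quad(t>0). \tag{2}$$

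Let $\{F_\theta:\theta\in\Theta\}$ have densities $f_\theta$ on $\mathbb R^d$ and scores $u_\theta$. The set $\Theta\subset\mathbb R^p$ is compact and convex, with nonempty interior. As in Kanamori and Fujisawa (2015), we add a mass parameter. Fix $a_0\ge1$ and put
$$\xi=(a,\theta)\in\Xi=[-a_0,a_0]\times\Theta,\qquad m_\xi=e^af_\theta,\qquad \ell_\xi=\nabla_\xi\log m_\xi=(1,u_\theta^T)^T .$$

The following assumptions hold throughout.

* **(A1)** $f_\theta(x)>0$, and $f_\theta(x)$ and its first two $\theta$-derivatives are jointly continuous in $(\theta,x)$.
* **(A2)** $\sup_\theta E_\theta|u_\theta|^2<\infty$.
* **(A3)** The sets $\{m_\xi=m_{\xi'}\}$ for $\xi\ne\xi'$, and $\{v^T\ell_\xi=0\}$ for $v\ne0$, have Lebesgue measure zero.

Assumption (A3) holds in every identifiable model with nonsingular score covariance whose densities and scores are real analytic in $x$. The multivariate normal model and the Student, Cauchy and logistic location-scale models are covered.

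**Definition 1.** A probability distribution $G$ belongs to $\mathcal G$ if there are an interior point $\xi$ of $\Xi$ and an open set of $G$-probability greater than $1/2$ on which $dG=m_\xi\,dx$. The largest such open set is the *clean region* $\Omega$.

Any two sets of probability greater than $1/2$ intersect, so (A3) makes $\xi$ unique. For example, let $\theta$ be interior. Then $(1-\epsilon)F_\theta+\epsilon H$ belongs to $\mathcal G$ whenever $(1-\epsilon)\{1-F_\theta(\operatorname{supp}H)\}>1/2$.

To define the benchmark, let $e_1$ be the first coordinate vector and put
$$J_\Omega=\int_\Omega\ell_\xi\ell_\xi^Tm_\xi\,dx,\qquad \phi_\Omega=J_\Omega^{-1}\ell_\xi1_\Omega-e_1,\qquad V_\Omega=J_\Omega^{-1}-e_1e_1^T .$$
Under $G$, the function $\phi_\Omega$ has mean zero and covariance $V_\Omega$.

Let $\bar u_\Omega$ and $\Sigma_\Omega$ be the conditional mean and covariance of $u_\theta(X)$ given $X\in\Omega$, and let $I_\Omega=G(\Omega)\Sigma_\Omega$. By block inversion, the $\theta$-part of $\phi_\Omega$ is $I_\Omega^{-1}(u_\theta-\bar u_\Omega)1_\Omega$. This is the influence function of the truncated MLE computed from the observations in $\Omega$. We therefore call
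$$\sqrt n(T_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^nI_\Omega^{-1}\{u_\theta(X_i)-\bar u_\Omega\}1_\Omega(X_i)+o_P(1) \tag{3}$$
the *oracle expansion* of an estimator $T_n$. Its covariance $I_\Omega^{-1}$ is the Cramér–Rao bound in the submodel that equals $G$ outside $\Omega$ and has density $G(\Omega)f_t/F_t(\Omega)$ inside it.

Two optional conditions will strengthen our conclusions. Write $Q(z,r)$ for the closed cube with centre $z$ and half-width $r$.

**Definition 2.** Let $G\in\mathcal G$ and $\nu=G-m_\xi\,dx$.

* $G$ is *visible* if the density of its absolutely continuous part differs from $m_\xi$ almost everywhere outside $\Omega$.
* $G$ is *thick* if $\nu$ has one sign and, for some $b>0$ and all small $r$,
$$|\nu|(Q(z,r))\ge\exp(-r^{-b})\quad\text{whenever }z\notin\Omega,\ |z|_\infty\le1/r .$$

## 3 The Estimation Scheme

Let $X_1,\dots,X_n$ be independent with distribution $G$ and empirical distribution $G_n$. We use the product Epanechnikov kernel $w(x)=\prod_j\frac34(1-x_j^2)_+$, and write $w_h=h^{-d}w(\cdot/h)$ for $0<h\le1$. Following the Basu–Lindsay approach, put
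$$g_n^*=w_h*G_n,\qquad g^*=w_h*G,\qquad m_\xi^*=w_h*m_\xi,\qquad \ell_\xi^*=\nabla_\xi\log m_\xi^* .$$

Choose a window $K=[-R,R]^d$ and a number $L\ge2$, and let $\tau=L/\sqrt n$. Define
$$r_\xi(x)=\left|\log\frac{g_n^*(x)}{m_\xi^*(x)}\right|\in[0,\infty],\qquad S(\xi,s)=\{x\in K:r_\xi(x)\le s\}.$$
The estimator has two steps.

1. Choose $(\tilde\xi,\tilde s)\in\Xi\times[0,\infty)$ to minimize $s$ subject to $\int_{S(\xi,s)}g_n^*\ge1/2$.
2. Put $\hat S=S(\tilde\xi,\tilde s+\tau)$, and let $\hat\xi=(\hat a,\hat\theta)$ minimize
$$D_n(\xi)=\int_{\hat S}m_\xi^*\,\Gamma(g_n^*/m_\xi^*)\,dx \quad\text{over }\Xi. \tag{4}$$

The feasible set in Step 1 is closed by Fatou's lemma, so both minima exist when it is nonempty. Otherwise the estimate is arbitrary. The results hold for any measurable choice of minimizers.

Let $M=M(h,R)$ be the least common upper bound for $h^{-d}$, $(2R+4)^d$, and the values of
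$$m_\xi,\quad 1/m_\xi,\quad |\ell_\xi|,\quad \|\nabla_\xi\ell_\xi\|\qquad\text{on }\Xi\times[-R-1,R+1]^d.$$
The vector $\ell_\xi^*(x)$ is the average of $\ell_\xi(y)$ with weights proportional to $w_h(x-y)m_\xi(y)$. Its $\xi$-derivative is the corresponding average of $\nabla_\xi\ell_\xi$ plus the covariance of $\ell_\xi$. Hence
$$|\ell_\xi^*|\le M\ \text{ and }\ \|\nabla_\xi\ell_\xi^*\|\le2M^2\ \text{ on }K,\qquad |\ell_\xi^*|^2m_\xi^*\le w_h*(|\ell_\xi|^2m_\xi). \tag{5}$$
As $h\to0$, we also have $m_\xi^*\to m_\xi$ and $\ell_\xi^*\to\ell_\xi$, uniformly on compact subsets of $\Xi\times\mathbb R^d$.

## 4 Robustness under Arbitrary Departures

In this section $G$ is any probability distribution. We first show that sets of positive mass determine the parameter, uniformly over small bandwidths.

**Lemma 1.** For every $\eta'>0$ there are $\kappa,h_0>0$ with the following property. For $h\le h_0$, all $\xi,\xi'\in\Xi$ and all unit vectors $v$, each of the sets
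$$\{|\log(m_{\xi'}^*/m_\xi^*)|<\kappa|\xi'-\xi|\},\qquad \{|v^T\ell_\xi^*|<\kappa\}$$
has $m_\xi^*$-mass at most $\eta'$.

*Proof.* The first set is empty when $\xi'=\xi$. In all other cases, the sets have the form $\{|q|<\kappa\}$, where
$$q=\int_0^1v^T\ell^*_{\xi+tsv}\,dt,\qquad |v|=1,\quad s\ge0,\quad \xi+sv\in\Xi .$$
If the assertion fails, take counterexamples with $\kappa,h\to0$ along which $(\xi,v,s)$ converges. The functions $q$ converge pointwise, and their limit is nonzero almost everywhere by (A3). The indicators of $\{|q|<\kappa\}$ therefore tend to zero almost everywhere. By Scheffé's lemma, $m_\xi^*$ converges in $L^1$. The masses thus tend to zero, a contradiction. ∎

Fix $\xi\in\Xi$ and define
$$\rho=|\log(g^*/m_\xi^*)|,\qquad B_\gamma=\{x\in K:\rho(x)\le\gamma\},\qquad Z=\sup_K\frac{|g_n^*-g^*|}{m_\xi^*}.$$

**Lemma 2.** $EZ\le CM^2/\sqrt n$, where $C$ depends only on $d$.

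*Proof.* The Fourier transform of $w$ is integrable. At each argument, the characteristic functions of $G_n$ and $G$ differ by at most $n^{-1/2}$ in expected absolute value. Fourier inversion gives $E\sup|g_n^*-g^*|\le Ch^{-d}n^{-1/2}$. Finally, $m_\xi^*\ge1/M$ on $K$. ∎

In Theorem 1 and Lemma 3, constants depend only on the model, $a_0$, $k$ and the number $\eta$.

**Theorem 1.** For each $\eta\in(0,1/2]$ there is a constant $C$ with the following property. Suppose that $h\le1/C$, $\tau\le1$, and
$$\int_{B_\gamma}g^*\ge\tfrac12+\eta \tag{6}$$
for some $\gamma\ge0$. Then, with probability at least $1-CM^3/L$,
$$|\hat\xi-\xi|\le C(\gamma+\tau).$$

*Proof.* Since $\Xi$ is bounded, we may assume $\gamma\le1$. Take $\kappa$ from Lemma 1 with $\eta'=\eta/(4e^2)$, and put $c_0=\min(\eta/6,\kappa/20)$. By Lemma 2 and Markov's inequality, the event
$$Z\le c_0\tau/M \tag{7}$$
has the required probability. We work on this event.

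At any point of $K$ where either $g^*$ or $g_n^*$ is at least $m_\xi^*/e$, the other differs from it by a relative amount at most $eZ<1/4$. At such a point,
$$|\log(g_n^*/g^*)|\le4Z. \tag{8}$$
Thus $r_\xi\le\gamma+4Z\le2$ on $B_\gamma$. Also $\int_{B_\gamma}g_n^*\ge\frac12+\eta-eZ\ge\frac12+\frac\eta2$. Step 1 is therefore feasible, and $\tilde s\le\gamma+4Z$.

The set $B'=B_\gamma\cap S(\tilde\xi,\tilde s)$ has $g_n^*$-mass at least $\eta/2$, and hence $m_\xi^*$-mass at least $2\eta'$. By Lemma 1, for every $\xi'$ there is a subset of $B'$ of $m_\xi^*$-mass at least $\eta'$ on which
$$r_{\xi'}\ge\kappa|\xi'-\xi|-(\gamma+4Z). \tag{9}$$
Taking $\xi'=\tilde\xi$ gives
$$|\tilde\xi-\xi|\le2(\gamma+4Z)/\kappa. \tag{10}$$

The first bound in (2) gives $D_n(\hat\xi)\le D_n(\tilde\xi)\le C(\gamma+\tau)^2$. Now apply (9) with $\xi'=\hat\xi$. Since $B'\subset\hat S$ and $g_n^*\ge e^{-2}m_\xi^*$ on $B'$, the second bound in (2) gives
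$$D_n(\hat\xi)\ge C^{-1}\min\{(\kappa|\hat\xi-\xi|-\gamma-4Z)_+^2,\,1\}.$$
These two inequalities and the boundedness of $\Xi$ prove the theorem. ∎

**Corollary 1.** Let $G=(1-\epsilon)F_\theta+\epsilon H$, where $H$ is arbitrary and $\epsilon\le\epsilon_0<1/2$. For small enough $h$, large enough $R$, and $\tau\le1$,
$$P\{|\hat\theta-\theta|\le C(\epsilon+L/\sqrt n)\}\ge1-CM^3/L,$$
uniformly in $\theta$, $\epsilon$ and $H$.

*Proof.* Take $a=\log(1-\epsilon)$, $\eta=(1/2-\epsilon_0)/3$ and $\gamma=\epsilon/\eta$. Then $g^*\ge m_\xi^*$ and $\int\rho\,m_\xi^*\le\epsilon$, so $\{\rho>\gamma\}$ has $m_\xi^*$-mass at most $\eta$. The model is compact in $L^1$, and hence tight. For large $R$, the complement of $K$ therefore also has $m_\xi^*$-mass at most $\eta$. This gives (6). ∎

## 5 Asymptotic Distribution of the Trimmed Minimum Divergence Estimator

Put
$$\gamma_0=\frac1{L\sqrt n},\qquad B=B_{\gamma_0},\qquad U=B_{3\tau}\setminus B,\qquad \mu=\int_Um_\xi^* .$$
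Departures from the model are negligible on $B$ and detectable on $K\setminus B_{3\tau}$. The number $\mu$ is the mass of the region between the two. Define also
$$J=\int_B\ell_\xi^*\ell_\xi^{*T}m_\xi^*,\qquad \chi(y)=\int_Bw_h(x-y)\ell_\xi^*(x)\,dx .$$
All these objects are nonrandom.

**Lemma 3.** Suppose that (6) holds with $\gamma=\gamma_0$, and that $\xi$ is at distance at least $\eta$ from the boundary of $\Xi$. There is a constant $C$ such that, if $h\le1/C$ and $M\tau\le1/C$, then $\|J^{-1}\|\le C$ and, with probability at least $1-CM^3/L$,
$$\sqrt n\left|\hat\xi-\xi-J^{-1}\!\int\chi\,d(G_n-G)\right|\le C\left(\frac1L+M^2L\mu+\frac{M^3L^2}{\sqrt n}\right). \tag{11}$$

*Proof.* The set $B$ has $m_\xi^*$-mass at least $1/(2e)>2\eta'$. Lemma 1 gives $J\succeq\kappa^2\eta' I$.

We may assume $L\ge M/c_0$, since otherwise the probability bound is vacuous for large $C$. On the event (7), we then have $\gamma_0+4Z\le5c_0\tau/M$. Together with (5) and (10), this yields
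$$\tilde s\le\gamma_0+4Z\le\tau/2,\qquad \sup_K|\log(m_{\tilde\xi}^*/m_\xi^*)|\le\tau/2 .$$
Consequently $r_{\tilde\xi}\le\tau$ on $B$, while $r_\xi\le2\tau$ on $\hat S$. By (8), $\rho\le3\tau$ on $\hat S$. We have proved
$$B\subset\hat S\subset B\cup U. \tag{12}$$

Let $\Delta=\hat\xi-\xi$. The proof of Theorem 1 gives $|\Delta|=O(\tau)$ on the same event, so $\hat\xi$ is interior. By (1), it satisfies
$$\int_{\hat S}\frac{(g_n^*/m_{\hat\xi}^*)^k-1}{k}\,m_{\hat\xi}^*\ell_{\hat\xi}^*=0 .$$
On $\hat S$, the Pearson residual $\delta=g_n^*/m_\xi^*-1$ is $O(\tau)$. Taylor's formula and (5) give, uniformly there,
$$\frac{(g_n^*/m_{\hat\xi}^*)^k-1}{k}=\delta-\Delta^T\ell_\xi^*+O(M^2\tau^2),\qquad m_{\hat\xi}^*\ell_{\hat\xi}^*=m_\xi^*\{\ell_\xi^*+O(M^2\tau)\}.$$
Therefore
$$\int_{\hat S}(\delta-\Delta^T\ell_\xi^*)\,\ell_\xi^*m_\xi^*=O(M^3\tau^2).$$

By (12), the part of this integral over $\hat S\setminus B$ is $O(M^2\tau\mu)$. On $B$ we have $\delta m_\xi^*=g_n^*-g^*+O(\gamma_0)m_\xi^*$. Moreover, $\int|\ell_\xi^*|m_\xi^*=O(1)$ by (5) and (A2). Hence
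$$J\Delta=\int_B\ell_\xi^*(g_n^*-g^*)+O(\gamma_0+M^2\tau\mu+M^3\tau^2).$$
By Fubini's theorem, the last integral equals $\int\chi\,d(G_n-G)$. ∎

We now let the tuning constants depend on $n$, and attach a subscript $n$ to the objects above.

* **(T)** The sequence $L_n\ge2$ is nondecreasing, $L_n\to\infty$ and $L_n=O(\log\log n)$. The bandwidths $h_n$ are nonincreasing powers of $1/2$ with $h_n\to0$. Finally, $R_n\to\infty$ and $M_n^3/L_n\to0$.

Each $M(h,R)$ is finite. Thus, however slowly $L_n$ grows, suitable $h_n$ and $R_n$ can be chosen from the model alone. The *exceptional set* of $G$ is
$$\mathcal E(G)=\{n:\mu_n>L_n^{-2}\}.$$

**Lemma 4.** Under (T), there is a constant $C$, independent of $G$ and $N$, such that
$$\sum_{n\in\mathcal E(G),\ n\le N}\frac1n\le CL_N^2\log^2L_N. \tag{13}$$

*Proof.* Fix a bandwidth $h$ and a point $x$. The value $\rho(x)$ depends on $n$ only through $h$. If $n\le N$, $h_n=h$ and $x\in U_n$, then $0<\rho(x)<\infty$ and
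$$\frac{1}{L_N^2\rho(x)^2}<n\le\frac{9L_N^2}{\rho(x)^2}.$$
The reciprocals of these integers sum to at most $1+\log(9L_N^4)$. Integrating against $m_\xi^*$ gives
$$\sum_{n\le N,\ h_n=h}\frac{\mu_n}n\le e^{a_0}\{1+\log(9L_N^4)\}.$$
At most $1+\log_2M_N=O(\log L_N)$ bandwidths occur up to $N$. Finally, $1<L_N^2\mu_n$ for every $n\le N$ in $\mathcal E(G)$. ∎

**Lemma 5.** Under (T), if $G$ is thick, then $\mathcal E(G)$ is finite and $B_n\subset\Omega$ for all large $n$.

*Proof.* Let $D=\mathbb R^d\setminus\Omega=\operatorname{supp}\nu$, measure distances in the maximum norm, and put $t=L^{-3}$. If $\operatorname{dist}(x,D)\ge h$, then $\rho(x)=0$.

Suppose instead that $x\in K$ is within $(1-2t)h$ of some $z\in D$. Then $w_h(x-\cdot)\ge(3t/4)^d$ on $Q(z,th)$. For large $n$, we have $th\ge L^{-4}$ and $|z|_\infty\le L^4$. Since $\nu$ has one sign,
$$\left|\frac{g^*(x)}{m_\xi^*(x)}-1\right|\ge M^{-1}(3t/4)^d\exp(-L^{4b})=n^{-o(1)}.$$
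Thus $\rho(x)>3\tau$ for large $n$. This proves $B_n\subset\Omega$, and places $U_n$ in the shell
$$\{x\in K:(1-2t)h<\operatorname{dist}(x,D)<h\}.$$

Let $D_s$ be the open $s$-neighbourhood of $D\cap[-R-1,R+1]^d$. For $s<h$ we have the standard inequality $\operatorname{vol}(D_h)\le(h/s)^d\operatorname{vol}(D_s)$. To see it, enlarge $D_s$ one coordinate at a time. Each section in that direction is a union of intervals of length at least $2s$, and each interval gains at most $2(h-s)$.

The shell therefore has volume at most $2dt(2R+4)^d$. It follows that $\mu\le2dM^2L^{-3}\le L^{-2}$ for large $n$. ∎

We can now prove the main result.

**Theorem 2.** Assume (A1)–(A3) and (T). For every $G\in\mathcal G$, the following statements hold.

**(a)** Along all sample sizes, $\hat\xi-\xi=O_P(L_n/\sqrt n)$.

**(b)** The set $\mathcal E(G)$ satisfies (13), and so has logarithmic density zero. As $n\to\infty$ outside it, $\sqrt n(\hat\xi-\xi)$ is tight, and every limit law is $N(0,V)$ for some $V\preceq V_\Omega$. In particular, every limiting covariance of $\hat\theta$ is at most $I_\Omega^{-1}$.

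**(c)** If $G$ is visible, then, as $n\to\infty$ outside $\mathcal E(G)$,
$$\sqrt n(\hat\xi-\xi)=\frac1{\sqrt n}\sum_{i=1}^n\phi_\Omega(X_i)+o_P(1). \tag{14}$$
Thus $\hat\theta$ has the oracle expansion (3).

**(d)** If $G$ is thick, then (14) holds along all sample sizes.

*Proof.* Every point of $\Omega$ has a neighbourhood on which $g^*=m_\xi^*$ for all small $h$. A neighbourhood of the point is therefore eventually contained in $B_n$. Fatou's lemma gives
$$\liminf_n\int_{B_n}g^*\ge G(\Omega)>\tfrac12 .$$
Hence Theorem 1 and Lemma 3 apply for large $n$, with $\gamma=\gamma_0$ and a fixed $\eta>0$. This proves (a).

Outside $\mathcal E(G)$, the right side of (11) tends to zero. It remains to study the linear term.

The matrices $J_n$ are bounded by (5). By Fatou's lemma, each of their limit points is at least $J_\Omega$. Jensen's inequality and the identity $e_1^T\ell_\xi^*=1$ give
$$\int\chi_n\chi_n^T\,dG\preceq\int_{B_n}\ell_\xi^*\ell_\xi^{*T}g^*\preceq e^{\gamma_0}J_n,\qquad \int\chi_n\,dG=J_ne_1+o(1). \tag{15}$$
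Consequently
$$\operatorname{Cov}_G(J_n^{-1}\chi_n)\preceq J_n^{-1}-e_1e_1^T+o(1). \tag{16}$$
These covariances are bounded, and each of their limit points is at most $V_\Omega$. Also $|J_n^{-1}\chi_n|\le CM_n=o(\sqrt n)$. The Lindeberg theorem applies along any subsequence on which the covariances converge. Together with Lemma 4, this proves (b).

For (c), Lebesgue's differentiation theorem shows that $g^*$ converges almost everywhere to the density of the absolutely continuous part of $G$. Visibility then gives $1_{B_n}\to1_\Omega$ almost everywhere. In case (d), Lemma 5 gives the same conclusion and shows that $\mathcal E(G)$ is finite.

The last upper bound in (5) converges pointwise and in $L^1$. In both cases, generalized dominated convergence therefore yields $J_n\to J_\Omega$. Moreover, $\chi_n\to\ell_\xi$ pointwise on $\Omega$, and (15) gives
$$\limsup_n\int|\chi_n|^2dG\le\operatorname{tr}J_\Omega=\int_\Omega|\ell_\xi|^2dG .$$
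Fatou's lemma now shows that $\int_{\Omega^c}|\chi_n|^2dG\to0$ and that the $L^2$ norms on $\Omega$ converge. Pointwise convergence and convergence of norms imply $\chi_n\to\ell_\xi1_\Omega$ in $L^2(G)$. By Chebyshev's inequality, we may replace $J_n^{-1}\chi_n$ by $J_\Omega^{-1}\ell_\xi1_\Omega$ in the linear term, which gives (14). ∎

The theorem also provides confidence regions and tests that need no bias correction.

**Corollary 2.** Under the assumptions of Theorem 2, let $\hat W$ be the $\theta$-block of $\hat J^{-1}$, where $\hat J=\int_{\hat S}\ell_{\hat\xi}^*\ell_{\hat\xi}^{*T}m_{\hat\xi}^*$. For every $G\in\mathcal G$ and $q>0$,
$$\liminf_{n\to\infty,\ n\notin\mathcal E(G)}P\{n(\hat\theta-\theta)^T\hat W^{-1}(\hat\theta-\theta)\le q\}\ge P(\chi_p^2\le q).$$

*Proof.* On the event (7), equations (5) and (12) give $\hat J-J_n=O(M^2\mu+M^3\tau)$, which tends to zero outside $\mathcal E(G)$. By (16), every limit law of the quadratic form is a weighted sum of $p$ independent $\chi_1^2$ variables, with weights in $[0,1]$. ∎

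## 6 Sharpness of the Results

Call a set of positive integers *small* if its reciprocals have a finite sum. The bound (13) can diverge as slowly as we please. The next theorem shows that no estimator has small exceptional sets throughout the visible class. It also shows that the factor $L_n$ in Theorem 2(a) cannot be removed while keeping part (d).

**Theorem 3.** Assume (A1)–(A3), and let $T_n$ be any estimator of $\theta$. Suppose that, at every thick and visible $G\in\mathcal G$, it satisfies (3) outside some small set $\mathcal N(G)$. Then, for every interior $\theta$, there are

* a visible $G=(1-\epsilon)F_\theta+\epsilon H\in\mathcal G$, where $H$ has a compactly supported $C^\infty$ density, and
* a set $\mathcal N$ that is not small,

such that $\sqrt n|T_n-\theta|\to\infty$ in $G$-probability along $\mathcal N$.

*Proof.* Let $\Sigma$ be the covariance of $u_\theta$ under $F_\theta$, which is nonsingular by (A3). The first coordinate of $\Sigma^{-1}(u_\theta-E_\theta u_\theta)$ is continuous, has mean zero, and is not identically zero. It is therefore positive at some point $x_0$.

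Choose a ball $O$ about $x_0$ with $F_\theta(O)<1/4$. If $O$ is small enough, there is $b_0>0$ such that, for every open $\Omega\supset O^c$, the first coordinate of $\Sigma_\Omega^{-1}(u_\theta-\bar u_\Omega)$ is at least $b_0$ on $O$. We may also arrange that $\Sigma_\Omega^{-1}$ and $\bar u_\Omega$ are uniformly bounded over these sets.

Take disjoint closed balls $O_i\subset O$ shrinking to $x_0$. Let $H_i$ have as density the bump $\exp\{-1/(1-|x|^2)\}$, rescaled to $O_i$ and normalized. Define
$$G_0=F_\theta,\qquad G_i=(1-\epsilon_i)G_{i-1}+\epsilon_iH_i,\qquad \epsilon_i=\frac{2i}{b_0\sqrt{n_i}} .$$
Starting from $n_0=1$, choose $n_i>2n_{i-1}$ inductively, so large that
$$\epsilon_i\le2^{-i-2}/n_{i-1}$$
and the density of $\epsilon_iH_i$ has $C^i$ norm at most $2^{-i}$. Each $G_i$ is then thick and visible, with a clean region of probability greater than $9/16$. Two further requirements on $n_i$ are imposed below.

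Let $\mathcal N_i$ consist of the integers in $[n_i,2n_i]$ outside $\mathcal N(G_{i-1})$. We first require $\sum_{n\in\mathcal N_i}1/n\ge1/2$. This holds for large $n_i$, because $\mathcal N(G_{i-1})$ is small.

For $n\le2n_i$, the likelihood ratio of $G_i^n$ with respect to $G_{i-1}^n$ has second moment
$$\{1+\epsilon_i^2\chi^2(H_i\Vert G_{i-1})\}^n\le\exp\{8i^2b_0^{-2}\chi^2(H_i\Vert G_{i-1})\}=:\Lambda_i .$$
The number $\Lambda_i$ is finite and does not depend on $n_i$. By the Cauchy–Schwarz inequality, $G_i^n(A)\le\{\Lambda_iG_{i-1}^n(A)\}^{1/2}$ for every event $A$.

We may therefore impose a second requirement. For all $n\in\mathcal N_i$, the remainder in the expansion (3) *associated with $G_{i-1}$* has norm at most $1/2$, with $G_i^n$-probability at least $1-1/i$.

The first coordinate of the influence function in that expansion has mean zero under $G_{i-1}$ and is at least $b_0$ on $O_i$. Under $G_i^n$, its normalized sum has mean at least $\sqrt n\,\epsilon_ib_0\ge2i$. Its variance is bounded independently of $i$, by (A2) and the boundedness of $u_\theta$ on $O$. Chebyshev's inequality gives
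$$G_i^n\{\sqrt n|T_n-\theta|\le i\}\le C/i\qquad(n\in\mathcal N_i). \tag{17}$$

The distributions $G_i$ converge in total variation to $G=cF_\theta+\sum_ic_iH_i$, where $c\ge3/4$ and $0<c_i\le\epsilon_i$. The contaminating density is $C^\infty$. It is positive almost everywhere on its support $\{x_0\}\cup\bigcup_iO_i$, so $G$ is a visible member of $\mathcal G$.

For $n\le2n_i$, the total variation distance between $G^n$ and $G_i^n$ is at most $2n_i\sum_{j>i}\epsilon_j\le2^{-i}$. Thus (17) holds under $G$ with a larger constant. The set $\mathcal N=\bigcup_i\mathcal N_i$ has the required properties. ∎

**Remark 1.** The same argument applies to the problem of Nguyen and Matias (2014). Let $G=c\,\mathrm{Unif}[0,1]+(1-c)H$, where $H$ has a continuous nonincreasing density vanishing exactly on an unknown interval $[x,1]$. The efficient expansion for $c$ is
$$T_n=G_n([x,1])/(1-x)+o_P(n^{-1/2}).$$
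In the proof above, take $H_i$ to have the decreasing triangular density on $[0,x_i]$, with $x_i$ strictly increasing to a limit below one. Start from $G_0=(\mathrm{Unif}[0,1]+H_0)/2$. Under $G_i$, the statistic associated with $G_{i-1}$ overestimates the uniform weight by $\epsilon_ib_i$, where $b_i=H_i([x_{i-1},1])/(1-x_{i-1})>0$. Use $b_i$ in place of $b_0$. Later steps change the weight by $o(n_i^{-1/2})$, and the proof goes through. Hence no estimator has the efficient expansion throughout that model, in agreement with their conjecture.

The two conditions in Definition 1 are also needed. Huber's example in Section 1 shows that probability exactly $1/2$ does not identify $\theta$. Without openness, the parameter is identified, but no rate can be guaranteed.

**Proposition 1.** Assume (A1)–(A3). For every estimator $T_n$ and every positive sequence $v_n\to0$, there is a distribution $G$ that equals $m_\xi\,dx$ on a Borel set of probability greater than $1/2$, with $\xi=(a,\theta)$ interior, for which $T_n-\theta$ is not $O_P(v_n)$.

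*Proof.* Start with $G_0=F_{\theta_0}$, where $\theta_0$ is interior, and put $\xi_0=(0,\theta_0)$. Fix a cube $K_0$ with $F_{\theta_0}(K_0)>3/4$, and let $\Lambda$ bound $|u_\theta|$ on $\Theta\times K_0$. Let $v$ be a unit vector and $s_i=s5^{-i}$, with $s>0$ small.

Suppose that, on $K_0$, $G_{i-1}$ is the sum of $m_{\xi_{i-1}}dx$ and finitely many atoms. Choose $n_i>n_{i-1}$ with $v_{n_i}\le s_i/i$. For at least one choice of $\theta_i=\theta_{i-1}\pm s_iv$, the event $A_i=\{|T_{n_i}-\theta_i|\ge s_i\}$ has probability at least $1/2$ under $G_{i-1}$.

Form $\xi_i$ from this $\theta_i$ by lowering the mass parameter by $\Lambda s_i$. Then $m_{\xi_i}\le m_{\xi_{i-1}}$ on $K_0$. To obtain $G_i$, replace the measure $(m_{\xi_{i-1}}-m_{\xi_i})1_{K_0}dx$ by an empirical measure of the same mass, based on many independent draws from its normalization. The law of large numbers for bounded V-statistics supplies a realization that changes the probabilities of $A_1,\dots,A_i$ by at most $2^{-i}/6$.

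The replaced masses are summable, so $G_i$ converges in total variation to some $G$, and $\xi_i\to\xi$. The limit equals $m_\xi\,dx$ on $K_0$ minus a countable set. For small $s$, that set has probability greater than $1/2$ and $\xi$ is interior.

Each $A_i$ has probability at least $1/3$ under $G$, and $|\theta-\theta_i|\le s_i/4$. On $A_i$ we therefore have $|T_{n_i}-\theta|\ge3iv_{n_i}/4$. ∎

## 7 Examples

In the normal model, $M\le h^{-d}+\exp\{C(1+R^2)\}$. Condition (T) holds with $L_n=\log\log n$ for large $n$, $R_n=(\log L_n)^{1/3}$, and dyadic $h_n$ of order $1/\log L_n$. In each example below, $\theta$ is interior and $G$ is thick, so Theorem 2(d) applies along all sample sizes.

**Example 1 (Point contamination).** Let $G=(1-\epsilon)F_\theta+\epsilon H$, where $\epsilon<1/2$ and $H$ has finite support. Then $I_\Omega=(1-\epsilon)I(\theta)$, where $I(\theta)$ is the Fisher information. Wherever the atoms lie, $\hat\theta$ has the limit law of the MLE based on the uncontaminated observations. At $\epsilon=0$ it is fully efficient.

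**Example 2 (Overlapping contamination).** In the $N(\theta,1)$ model, let $G=0.9N(0,1)+0.1H$, where $H$ is the law of $1+\chi^2_q$ for any number $q$ of degrees of freedom. Here $\Omega=(-\infty,1)$, $G(\Omega)\approx0.757$ and $\Sigma_\Omega\approx0.630$. Hence $\sqrt n\,\hat\theta$ converges to a centred normal law with variance about $2.10$. The sample median converges to about $0.14$.

**Example 3 (Unknown truncation).** Let $G$ be a multivariate normal distribution conditioned on an unknown open convex set of model probability greater than $e^{-a_0}$. A cube centred outside that set has at least half its volume outside it, which gives thickness. The mean and covariance are estimated with the same first-order accuracy as if the truncation set were known.

## 8 Conclusion

Under (A1)–(A3), asymptotic bias can be removed whenever the model holds, up to a constant factor, on an open region of probability greater than one half. Not knowing that region then costs no first-order efficiency, except along a sparse set of sample sizes. The reciprocal sum of this set can be made to diverge arbitrarily slowly, and cannot always be made finite.

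The exceptional set depends on the unknown distribution. The tuning sequences in (T) were chosen for generality and are not recommendations for small samples. We have not studied computation or numerical performance. Practical calibration, and an extension to regression, remain open.
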